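# Star Inequalities and the Mixed Vertex Packing Polytope: A Proof by Areas

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Atamtürk, Nemhauser and Savelsbergh: when no two binary vertices are adjacent, the star inequalities and the variable bounds describe the mixed vertex packing polytope. A fractional point determines a union of rectangles for each continuous vertex. Cutting it horizontally gives the strongest star inequality, and cutting it vertically gives feasible solutions whose average is the point. The proof relies on no earlier result. With the binary edge inequalities added, it extends to bipartite conflict graphs.

KEY WORDS: mixed vertex packing, star inequalities, mixing sets, convex hull.

## 1 Introduction

We present an elementary proof of the convex hull theorem of Atamtürk, Nemhauser and Savelsbergh [1] for the *mixed vertex packing* set

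$$
\begin{aligned}
\text{MVP}=\{\,x\in\{0,1\}^n,\ y\in\mathbb R^m:\quad x_i+x_j&\le 1, &&(i,j)\in E,\\
a_{ik}x_i+y_k&\le u_k, &&(i,k)\in F,\\
0\le y_k&\le u_k, &&k\in M\,\}.
\end{aligned}
$$

The $n$ binary variables are indexed by $N$ and the $m$ continuous variables by $M$. These indices are the vertices of the *mixed conflict graph* $G=(N\cup M,E\cup F)$. As in [1], the data satisfy $0<u_k<\infty$ and $0<a_{ik}\le u_k$. The weights $a_{ik}$ need not be distinct or rational. We write $N(k)=\{i\in N:(i,k)\in F\}$.

Let $k\in M$, and let $T=\{i_1,\dots,i_t\}\subseteq N(k)$ satisfy $a_{i_1k}<\dots<a_{i_tk}$. With $a_{i_0k}=0$, the corresponding *star inequality* is

$$
\sum_{j=1}^{t}(a_{i_jk}-a_{i_{j-1}k})\,x_{i_j}+y_k\le u_k. \tag{1}
$$

We allow $T=\emptyset$, which gives the bound $y_k\le u_k$. The main theorem of [1], Theorem 3.6 in the April 1998 version, states that if $E=\emptyset$, then *conv*(MVP) is described by (1) and the bounds

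$$
0\le x_i\le 1\quad(i\in N),\qquad 0\le y_k\le u_k\quad(k\in M). \tag{2}
$$

The proof in [1] fixes an objective function and builds a star inequality from the family of all optimal solutions. It then shows that the inequality is tight on that family by estimating the value of the union of two solutions. The shortest derivation we know is that of Kılınç-Karzan, Küçükyavuz and Lee [7], who work with continuous variables bounded on one side. They show that $\max_i a_{ik}x_i$ is submodular and identify the star inequalities with its extremal polymatroid inequalities. Their derivation rests on three general results:

- the description of the convex hull of a submodular epigraph [8];
- Edmonds' description of the vertices of an extended polymatroid [5];
- a theorem on several submodular epigraphs with common binary variables [3].

Star inequalities are also the binary form of the mixing inequalities of Günlük and Pochet [6]. Mixing sets have been treated by integral extended formulations [9] and by $L^\natural$-convexity [10].

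The proof below computes one area in two ways. It needs no submodularity, duality, total unimodularity, or analysis of optimal faces. The same computation gives validity and sufficiency, and it handles all continuous variables and both of their bounds at once.

The rounding we use is not new. Writing $x$ as an average of its threshold vectors is the construction behind the Lovász extension [8], and the covered area below is the Lovász extension of $\max_i a_{ik}x_i$. Bertsimas, Teo and Vohra [4] prove integrality of polyhedra by dependent rounding of this kind. Zuckerberg [11] and Bärmann and Schneider [2] develop convex hull proofs in which coordinates are represented by sets, including planar sets in [2]. Our contribution is to read (1) as a statement about area, so that a containment of plane regions replaces the polymatroid theory. We are not aware of an earlier proof of the theorem along these lines.

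Section 2 contains the proof, an example, and a remark on separation. Section 3 extends the argument to bipartite graphs. Throughout, a maximum over the empty set is zero.

## 2 Independent binary vertices

### 2.1 Star inequalities

Let $x\in[0,1]^n$ and $k\in M$. In the box $[0,1)\times[0,u_k)$, draw the rectangles

$$
R_{ik}=[0,x_i)\times[0,a_{ik}),\qquad i\in N(k).
$$

Call a point of the box *covered* if it lies in one of these rectangles, and *free* otherwise. Let $f_k(x)$ be the free area.

**Proposition 2.1** *For $x\in[0,1]^n$, the point $(x,y)$ satisfies all star inequalities of vertex $k$ if and only if $y_k\le f_k(x)$.*

*Proof.* We show that the largest value of the sum in (1), over all $T$, is the covered area $u_k-f_k(x)$. The sum is the total area of the disjoint horizontal strips

$$
[0,x_{i_j})\times[a_{i_{j-1}k},a_{i_jk})\ \subseteq\ R_{i_jk},\qquad j=1,\dots,t,
$$

so it is at most the covered area.

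For equality, take a minimal $T\subseteq N(k)$ whose rectangles contain all covered points. None of these rectangles contains another. Hence their heights are distinct, and their widths decrease as their heights increase. At a height in $[a_{i_{j-1}k},a_{i_jk})$, the widest of them present is therefore $R_{i_jk}$. So the strips of $T$ fill the covered region. □

### 2.2 Convex hull

**Theorem 2.2** ([1]) *If $E=\emptyset$, then conv(MVP) is the set of solutions of (1) and (2).*

*Proof.* By Proposition 2.1, the solutions of (1) and (2) form the set

$$
P=\{(x,y):\ x\in[0,1]^n,\ \ 0\le y_k\le f_k(x)\text{ for all }k\in M\}.
$$

When $x$ is binary, every rectangle is empty or has full width, so

$$
f_k(x)=u_k-\max_{i\in N(k)}a_{ik}x_i. \tag{3}
$$

Thus MVP consists of the points of $P$ with $x$ binary. Since $P$ is defined by linear inequalities, it contains *conv*(MVP).

Conversely, let $(x,y)\in P$, and choose $\rho_k\in[0,1]$ with $y_k=\rho_kf_k(x)$. For $\theta\in[0,1)$, put

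$$
x_i^\theta=\begin{cases}1&\text{if }\theta<x_i,\\0&\text{otherwise,}\end{cases}
\qquad\qquad y_k^\theta=\rho_kf_k(x^\theta).
$$

Then $(x^\theta,y^\theta)\in\text{MVP}$. In the box of vertex $k$, the vertical line at $\theta$ meets exactly those $R_{ik}$ with $x_i^\theta=1$. By (3), its free part has length $f_k(x^\theta)$. These lengths integrate to the free area, so

$$
\int_0^1x_i^\theta\,d\theta=x_i,\qquad\int_0^1y_k^\theta\,d\theta=\rho_kf_k(x)=y_k. \tag{4}
$$

The numbers $x_i$ cut $[0,1)$ into at most $n+1$ intervals, and $(x^\theta,y^\theta)$ is constant on each. Hence (4) expresses $(x,y)$ as a convex combination of at most $n+1$ points of MVP. □

**Example.** Let $n=3$, $m=2$ and $u_1=u_2=4$, with

$$
(a_{11},a_{21},a_{31})=(1,3,2),\qquad(a_{12},a_{22},a_{32})=(2,1,4).
$$

Figure 1 shows the two boxes for $x=(\frac34,\frac12,\frac14)$. Each cell has width $\frac14$ and height $1$. A digit $i$ marks the strip of $x_i$, and a dot marks a free cell.

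```
                 k = 1          k = 2

                . . . .        3 . . .
                2 2 . .        3 . . .
                2 2 . .        1 1 1 .
                1 1 1 .        1 1 1 .
                -------        -------
free length     1 1 3 4        0 2 2 4
```

Figure 1: Strips give inequalities, and columns give feasible solutions.

The strips give the star inequalities $x_1+2x_2+y_1\le4$ and $2x_1+2x_3+y_2\le4$. At this $x$ they read $y_1\le\frac94$ and $y_2\le2$. For $y=(\frac94,1)$ we have $\rho=(1,\frac12)$, and the four columns give the feasible solutions

$$
(1,1,1;\,1,0),\quad(1,1,0;\,1,1),\quad(1,0,0;\,3,1),\quad(0,0,0;\,4,2),
$$

whose average is $(x,y)$. □

### 2.3 Separation

The proof of Proposition 2.1 identifies a strongest star inequality at $x\in[0,1]^n$. To find it, scan the rectangles of vertex $k$ from tallest to shortest, taking wider ones first among equal heights. Keep a rectangle if it is nonempty and strictly wider than all earlier ones. The kept rectangles form a minimal cover $T$. This separates (1) in $O(l\log l)$ time, where $l=|N(k)|$, matching the known bound from the greedy algorithm [7].

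## 3 Extensions

The same picture allows binary edges when $G$ is bipartite. We use the standard device for bipartite vertex packing of placing the two color classes at opposite ends of the unit interval. See [9] for related results on adding constraints to mixing sets without losing integrality.

**Theorem 3.1** *If $G$ is bipartite, then conv(MVP) is described by (1), (2), and $x_i+x_j\le1$ for $(i,j)\in E$.*

*Proof.* Validity follows from Theorem 2.2, since binary edges only remove feasible points.

Let $(x,y)$ satisfy the inequalities, and color $G$ properly with two colors. For $i\in N$, let $I_i=[0,x_i)$ if $i$ has the first color, and $I_i=[1-x_i,1)$ otherwise. Put $x_i^\theta=1$ if $\theta\in I_i$ and $x_i^\theta=0$ if not, and define $\rho_k$ and $y^\theta$ as before. For $(i,j)\in E$, the intervals $I_i$ and $I_j$ lie at opposite ends and have total length at most one, so they are disjoint. Together with (3), this gives $(x^\theta,y^\theta)\in\text{MVP}$.

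All neighbors of a continuous vertex $k$ have the same color. Up to boundaries, the rectangles $I_i\times[0,a_{ik})$, $i\in N(k)$, therefore form either the original picture or its mirror image. The free area is still $f_k(x)$, and the free length at $\theta$ is $f_k(x^\theta)$. Thus (4) holds. Since $(x^\theta,y^\theta)$ takes finitely many values, $(x,y)\in$ *conv*(MVP). □
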